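\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{booktabs,amsmath,amsfonts,amsthm,thm-restate}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pb}{\bar{P}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\title{In-hindsight elicitation under arbitrary drift: an exact limit for general scores and a cube-root law for convex scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence sequence (CS) for a running average of conditional means stays valid however the data distribution drifts. In-hindsight elicitation, proposed by \citet{mineiro2022}, seeks the same guarantee for the minimizer of an expected score under the running average conditional distribution. This work determines what that guarantee costs when the data turn out to be i.i.d. For any countable, pointwise bounded family of non-negative scores, with no moment assumption, we compute the best attainable limit exactly: the slack can vanish if and only if the covering step of Wald's consistency proof goes through. For convex Lipschitz scores on the $d$-dimensional unit ball, the minimax excess score that can be certified from $t$ observations has order $t^{-1/2} + \min(d/t, t^{-1/3})$, against $t^{-1/2}$ for a fixed parameter. For strongly convex scores in high dimension, the minimax radius of a CS for the minimizer has order $t^{-1/3}$. The lower bounds place two filtrations on one data stream and show that their in-hindsight targets disagree.
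\end{abstract}

\section{Introduction}

Anytime-valid inference lets an experimenter watch a data stream and act at any moment. Its basic object is the confidence sequence (CS), which covers a target at all times simultaneously with probability at least $1 - \alpha$. When the target is a running average of conditional means, stationarity is unnecessary. The constructions of \citet{howard2021} and \citet{mineiro2022} are valid under arbitrary drift, and they still shrink at the usual rate on i.i.d.\ data.

Many decisions need more than a mean: quantiles, expectiles, regression fits and learned policies all minimize an expected score. \citet{mineiro2022} closes by proposing \emph{in-hindsight elicitation}, i.e., inference on such functionals of the running average conditional distribution, based on testing whether an identification statistic has running mean zero. This is sound for a hypothesized value fixed in advance. The in-hindsight minimizer is random, however, so inverting the tests need not cover it. We ask what any procedure can achieve on i.i.d.\ data if it must be valid for every process.

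\subsection{Contributions}

In \cref{sec:derivations} we answer this question at two levels. \cref{thm:limit} gives the exact limit for general non-negative scores. It shows that a classical sufficient condition for consistency becomes necessary under drift, and that uniform convergence is not enough. \cref{thm:convex,thm:radius} give matching upper and lower rates for convex scores, summarized in \cref{tab:rates}. Validity under drift is free when $d \lesssim \sqrt{t}$ and costs a polynomial factor in high dimension. \cref{sec:examples} contains examples, and the appendix contains all proofs.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Lipschitz score & Quantity & Fixed parameter & In hindsight \\
\midrule
convex, smooth or not & excess score & $t^{-1/2}$ & $t^{-1/2} + \min(d/t, t^{-1/3})$ \\
strongly convex, $d \geq 16 t^{2/3}$ & radius & $t^{-1/2}$ & $t^{-1/3}$ \\
strongly convex and smooth & radius & $t^{-1/2}$ & $t^{-1/2}$ \\
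\bottomrule
\end{tabular}
\caption{Rates on i.i.d.\ data, for fixed $\alpha$ and curvature. Uniformity over time multiplies each $t^{-1/2}$ term in our upper bounds by $\sqrt{\log\log t}$.}
\label{tab:rates}
\end{table}

\section{Related Work}

We discuss only the closest work and the sources of the ideas we borrow.

\citet{casgrain2024} construct sequential tests and confidence sequences for elicitable functionals, assuming that every conditional distribution has the same value of the functional. \citet{howard2021}, \citet{mineiro2022} and \citet{chugg2025} let the target change, but their target is a mean.

\citet{rakhlin2015} characterize uniform convergence over all adapted processes by sequential complexities, which are too large even for thresholds. \citet{mineiro2023} therefore require validity on every process and narrowness only on benign ones, and we adopt that criterion. They construct bands for the running average distribution function, and \citet{hultberg2026} extend such bands to general indexed families by predictable refinement. These are constructions. The worst-case theory gives no converse for them, because an adversarial stream may be visibly non-stationary and a procedure may then give up. Our lower bounds hold on i.i.d.\ data.

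\citet{wald1949} proves consistency of maximum likelihood by covering the parameter space with finitely many sets and bounding the score on each. \citet{vanhandel2013} shows that finite bracketing numbers are necessary for uniform convergence under \emph{all} distributions; under a given distribution they are not. Our \cref{lem:witness} is a one-sided, quantitative version of his weakly dense set. The new step is a tree coupling that exploits such a set while keeping the observations exactly i.i.d.

In stochastic convex optimization the i.i.d.\ rates are dimension-free \citep{cesabianchi2004,shalev2009}. We borrow three devices from that literature: the affine lower bounds of \citet{lan2012}; the use of non-negative Bregman residuals, by which \citet{carmon2024} obtain a $d/t$ term for empirical risk minimization; and the scores of \citet{feldman2016}, which penalize a random set of nearly orthogonal directions. All of these works concern a fixed distribution.

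\section{Derivations}
\label{sec:derivations}

A \emph{process} is a filtered probability space with adapted observations $X_t$ in a measurable space $\mathcal{X}$, together with regular conditional distributions $P_t$ of $X_t$ given $\F_{t-1}$. A \emph{score} is a measurable function $S(\theta, x)$ on $\Theta \times \mathcal{X}$ that is bounded below. We write
$$
\Pb_t \doteq \frac{1}{t} \sum_{s \leq t} P_s, \qquad S_\theta \doteq S(\theta, \cdot), \qquad P f \doteq \int f \, dP, \qquad R(P) \doteq \inf_{\theta \in \Theta} P S_\theta .
$$

\begin{definition}[Validity in hindsight]
Each of the following procedures is a measurable function of $X_1, \ldots, X_t$. It is \emph{valid} if, for every process, with probability at least $1 - \alpha$ the stated property holds for all $t$.
\begin{enumerate}
\item A \emph{lower CS} $L_t$: $L_t \leq R(\Pb_t)$.
\item A \emph{certificate} $(\hat\theta_t, \epsilon_t)$: $\Pb_t S_{\hat\theta_t} - R(\Pb_t) \leq \epsilon_t$.
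\item A \emph{CS for the minimizer}, given by a ball $C_t$: every minimizer of $\Pb_t S_\theta$ lies in $C_t$.
\end{enumerate}
\end{definition}

We will use the heavy-tailed supermartingale of \citet{mineiro2022}. For adapted $Y_s \geq 0$, a bet $\lambda \in (0, 1)$ and a constant prediction $\hat{y} \in [0, 1]$, it is
$$
\prod_{s \leq t} \exp\big(\lambda (\hat{y} - \E_{s-1} Y_s)\big) \big(1 + \lambda (Y_s - \hat{y})\big).
$$
The supermartingale property follows from $e^{-u}(1 + u) \leq 1$ and needs no bound on the mean, with the convention $e^{-\infty} = 0$. By Ville's inequality, each of the following holds for all $t$ with probability at least $1 - \beta$:
\begin{align}
\sum_{s \leq t} \E_{s-1} Y_s &\geq \frac{1}{\lambda} \Big( \sum_{s \leq t} \log(1 + \lambda Y_s) - \log\frac{1}{\beta} \Big), \label{eqn:lower} \\
\sum_{s \leq t} \E_{s-1} I_s &\leq (2 \log 2) \sum_{s \leq t} I_s + 2 \log\frac{1}{\beta} \qquad \big(I_s \in \{0, 1\} \text{ adapted}\big). \label{eqn:count}
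\end{align}
The first takes $\hat{y} = 0$. The second takes $Y_s = 1 - I_s$, $\hat{y} = 1$ and $\lambda = 1/2$.

\subsection{Statistical Considerations}

\paragraph{Heavy Tailed Results} Suppose first that $\Theta$ is countable and $S \geq 0$. One way to lower bound $R(\Pb_t)$ is to cover $\Theta$ by finitely many sets and apply \cref{eqn:lower} to the smallest score on each set. The best value this method can reach is the following.

\begin{definition}[Wald value]
For non-empty $J \subseteq \Theta$ let $g_J \doteq \inf_{\theta \in J} S_\theta$. Then
$$
R_*(Q) \doteq \sup_{\mathcal{J}} \min_{J \in \mathcal{J}} Q g_J,
$$
where $\mathcal{J}$ ranges over finite covers of $\Theta$ by non-empty sets.
\end{definition}
\noindent We always have $R_*(Q) \leq R(Q)$. Equality is the covering step of \citet{wald1949}, and it holds whenever the scores have finite $L_1(Q)$ bracketing numbers. No other method can improve on $R_*(Q)$, at any sample size.

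\begin{restatable}[Exact limit]{theorem}{exactlimit}
\label{thm:limit}
Let $\Theta$ be countable, $S \geq 0$, and $\sup_\theta S(\theta, x) < \infty$ for every $x$.
\begin{enumerate}
\item[(a)] Let the observations be i.i.d.\ from any $Q$. Every valid lower CS satisfies
$$
\Pr\big(\forall t: L_t \leq R_*(Q)\big) \geq 1 - \alpha .
$$
If $S \leq 1$, every valid certificate satisfies $\Pr\big(\forall t: \epsilon_t \geq R(Q) - R_*(Q)\big) \geq 1 - \alpha$.
\item[(b)] Let $\mathcal{Q}$ be a family of distributions that is separable in total variation. There is a valid lower CS with $\liminf_t L_t \geq R_*(Q)$ a.s.\ whenever the observations are stationary and ergodic with marginal $Q \in \mathcal{Q}$. If $S \leq 1$, there is also a valid certificate with $\limsup_t \epsilon_t \leq R(Q) - R_*(Q)$ a.s.\ for all such observations.
\end{enumerate}
\end{restatable}
\begin{proof}
See \cref{app:heavy}.
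\end{proof}
\noindent Part (a) applies even to procedures designed with knowledge of $Q$. In part (b), $\mathcal{Q}$ may be the set of all distributions with a density with respect to a given $\sigma$-finite measure on a Polish space. Certificates need some restriction such as $S \leq 1$ because they bound a mean from above \citep{bahadur1956}.

The converse exploits the fact that $\Pb_t$ depends on the filtration, while the output of a procedure does not. It rests on the following result.

\begin{restatable}[Hidden filtration]{theorem}{hidden}
\label{thm:hidden}
Under the assumptions of \cref{thm:limit}, let $R_*(Q) < \infty$, $n \geq 1$ and $\eta > 0$, and let $\Phi$ be a finite set of bounded measurable functions. There is a process whose observations are exactly i.i.d.\ from $Q$ such that, with probability at least $1 - \eta$, for all $t \leq n$,
$$
R(\Pb_t) \leq R_*(Q) + \eta \qquad \text{and} \qquad |\Pb_t \phi - Q \phi| \leq \eta \quad \text{for all } \phi \in \Phi .
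$$
\end{restatable}
\begin{proof}
See \cref{app:heavy}.
\end{proof}

\paragraph{Convex Scores} Now let $\Theta$ be the Euclidean unit ball of $\mathbb{R}^d$. Call a score \emph{convex Lipschitz} if it is convex in $\theta$ and has measurable subgradients $g(\theta, x)$ of norm at most $1$. We subtract $S(0, x)$, which changes neither excess scores nor minimizers, so that $S(0, x) = 0$ and $|S| \leq 1$. For $t$ in the epoch $[2^j, 2^{j+1})$, $j \geq 0$, set
$$
\ell_t \doteq \log\frac{6 (j+1)(j+2)}{\alpha}, \qquad b_t \doteq 9 \sqrt{t \ell_t}, \qquad m_t \doteq \lfloor 2^{2j/3} \rfloor \in \big[t^{2/3}/4, \, t^{2/3}\big].
$$

\begin{definition}[Two-candidate certificate]
\label{def:cert}
Let $\theta_1 = 0$, and let $\theta_{s+1}$ be the projection onto $\Theta$ of $\theta_s - \sqrt{2/s}\, g(\theta_s, X_s)$. Put $\Lambda_t \doteq \sum_{s \leq t} S(\theta_s, X_s) - 3 \sqrt{t}$ and $m \doteq m_t$. The \emph{frozen} candidate is $\bar\theta_m \doteq m^{-1} \sum_{s \leq m} \theta_s$. The \emph{refitted} candidate is a measurable minimizer $\check\theta_t$ of $\sum_{s \leq t} S(\theta, X_s)$. Their bounds are given by
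$$
\begin{aligned}
t \epsilon_t^{(1)} &\doteq \Big( m + \sum_{m < s \leq t} S(\bar\theta_m, X_s) - \Lambda_t \Big)_+ + 2 b_t, \\
t \epsilon_t^{(2)} &\doteq 6 \Big( \sum_{s \leq t} S(\check\theta_t, X_s) - \Lambda_t \Big) + 39 d + 8 \ell_t + 2 b_t .
\end{aligned}
$$
Report the candidate with the smaller bound, together with $\epsilon_t \doteq \min(\epsilon_t^{(1)}, \epsilon_t^{(2)}, 2)$.
\end{definition}
\noindent Below, $c$ and $C$ denote positive universal constants.

\begin{restatable}[Cube-root law]{theorem}{convexrate}
\label{thm:convex}
\leavevmode
\begin{enumerate}
\item[(a)] For every convex Lipschitz score, the certificate of \cref{def:cert} is valid. If the observations are i.i.d., then for every $t$,
$$
\E \epsilon_t \leq C \left( \sqrt{\frac{\ell_t}{t}} + \min\left( \frac{d}{t}, \frac{1}{t^{1/3}} \right) \right).
$$
\item[(b)] Let $\alpha \leq 1/8$. For all $t, d \geq 1$ there is a convex Lipschitz score, with $1$-Lipschitz gradient, such that every valid certificate satisfies
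$$
\epsilon_t \geq c \left( \frac{1}{\sqrt{t}} + \min\left( \frac{d}{t}, \frac{1}{t^{1/3}} \right) \right)
$$
with probability at least $1/2$ under some i.i.d.\ law.
\end{enumerate}
\end{restatable}
\begin{proof}
See \cref{app:convex}.
\end{proof}
\noindent Part (b) uses validity at the single time $t$. For a single time, part (a) needs only one epoch and holds with $\log(6/\alpha)$ in place of $\ell_t$. The two parts then match for fixed $\alpha$ and all $t$ and $d$.

The exponent has a simple explanation. A direction that improves the score by $\rho$ stays unidentified for about $\rho^{-2}$ rounds. During those rounds the conditional distributions can penalize that direction through outcomes that never occur. The penalty adds about $\rho^{-2}/t$ to the running average, and it erases the improvement once $\rho \approx t^{-1/3}$. Consequently, when $d \gtrsim t^{2/3}$, it is minimax optimal to train on the first $t^{2/3}$ observations and only evaluate on the rest.

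\paragraph{Covering the Minimizer} With strong convexity we can cover the elicited functional itself. The cube root persists, and here smoothness removes it.

\begin{restatable}[Radius]{theorem}{radius}
\label{thm:radius}
Consider convex Lipschitz scores that are $\kappa$-strongly convex in $\theta$, with $\kappa \in (0, 1]$.
\begin{enumerate}
\item[(a)] There is a valid CS for the minimizer such that, for i.i.d.\ observations and every $t$, its radius is at most $C \kappa^{-1} \big(t^{-1/3} + \sqrt{\ell_t / t}\big)$ with probability at least $0.9$.
\item[(b)] Let $\alpha \leq 1/8$, $t \geq 343$ and $d \geq 16 t^{2/3}$. There is a score with $\kappa = 1/3$ such that every valid CS for the minimizer has radius at least $c\, t^{-1/3}$ at time $t$, with probability at least $1/2$ under some i.i.d.\ law.
\item[(c)] If $g(\cdot, x)$ is the gradient and is $H$-Lipschitz, there is a valid CS for the minimizer whose expected radius on i.i.d.\ observations is at most $9 \kappa^{-1} \sqrt{\ell_t / t} + 8 H \kappa^{-2} t^{-1/2}$.
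\end{enumerate}
\end{restatable}
\begin{proof}
See \cref{app:convex}.
\end{proof}

\subsection{Computational Considerations}

The frozen candidate needs one run of gradient descent, plus one stored point and one running sum for each unfinished epoch whose freezing time has passed. There are $O(\log t)$ such epochs. The rate $t^{-1/3}$ is therefore attained with $O(d \log t)$ memory and $O(\log t)$ score evaluations per step. The refitted candidate solves a convex program over the history. Its bound is valid for any point substituted for $\check\theta_t$, so an approximate solver does not affect coverage. The nets in its proof are never computed.

\section{Examples}
\label{sec:examples}

\paragraph{Principal components} This example shows a hidden filtration in its simplest form. Let $X_1, \ldots, X_t$ be i.i.d.\ uniform on the unit sphere of $\mathbb{R}^d$, with $t \leq d$. Put $U_s \doteq \mathrm{span}(X_s, \ldots, X_t)$ and $\F_{s-1} \doteq \sigma(X_1, \ldots, X_{s-1}, U_s)$. This is a filtration because $U_s$ is determined by $X_s$ and $U_{s+1}$. By rotation invariance, $P_s$ is uniform on the unit sphere of $U_s$, and $U_s$ has dimension $t - s + 1$. Every $U_s$ contains $X_t$, so the top eigenvalue of $\Pb_t[x x^\top]$ is at least $t^{-1} \sum_{i \leq t} 1/i$. At $t = d$, any upper bound on this eigenvalue that is valid for every process is therefore at least $\log d$ times the population value $1/d$, with probability at least $1 - \alpha$.

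\paragraph{Sparse features} Let $X$ have independent $\mathrm{Bernoulli}(1/i)$ coordinates for $i \geq 10$, and let $S(i, x) = 1 - x_i$. Then $R(Q) = 0.9$. The empirical frequencies converge uniformly, since the $i$-th exceeds $\eta$ with probability at most $(e/(\eta i))^{\eta t}$. The infimum over $i$ of Hoeffding-type scalar lower CSs thus converges to $0.9$, and it is valid for i.i.d.\ data because the minimizer is fixed. However, every finite cover has a member $J$ with $\sum_{i \in J} 1/i = \infty$, and then $g_J = 0$ a.s. Hence $R_*(Q) = 0$. By \cref{thm:limit}, with probability at least $1 - \alpha$ a lower CS that is valid in hindsight never rises above zero.

\section{Discussion}

Our results delimit the programme of in-hindsight elicitation. In the limit, nothing is needed beyond the scalar supermartingale of \citet{mineiro2022} and a union bound. At finite sample sizes, smooth strongly convex scores, such as that of an expectile of a bounded observation, keep their usual rate. General convex scores in high dimension do not.

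The hidden processes have an ordinary interpretation. Conditionally on the random labels used to build them, each is a non-stationary law for the observations. When the labels are distinct, its filtration is the one the observations generate.

Some questions remain. We have not determined the radius in \cref{thm:radius} for intermediate dimensions, nor the optimal dependence on $\alpha$. The convex lower bounds are minimax over scores, so structured families such as generalized linear models may be easier.

\newpage
\appendix

\section{Heavy Tailed Results}
\label{app:heavy}

\subsection{Proof of \cref{thm:hidden}}

\hidden*

\noindent The proof has three steps.
\begin{enumerate}
\item Find a function $h$ with $Qh \leq R_*(Q)$ that a single score approaches on any finitely many sets at once (\cref{lem:witness}).
\item Convert this property into a coupling with exact marginals (\cref{lem:coupling}).
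\item Apply the coupling repeatedly on a tree, without changing the law along any branch.
\end{enumerate}

\begin{lemma}[Witness]
\label{lem:witness}
There is a measurable $h: \mathcal{X} \to [0, \infty)$ with $Qh \leq R_*(Q)$ and the following property. For every measurable $\tilde{h} > h$ and all sets $B_1, \ldots, B_p$ of positive $Q$-measure, some $\theta$ satisfies $Q(B_i \cap \{S_\theta < \tilde{h}\}) > 0$ for all $i$.
\end{lemma}
\begin{proof}
Call a non-empty $J \subseteq \Theta$ \emph{high} if $Q g_J > R_*(Q)$. By the definition of $R_*$, $\Theta$ is not a finite union of high sets. The complements of the high sets therefore lie in a common ultrafilter $\mathcal{U}$ on $\Theta$, and $\mathcal{U}$ contains no high set.

Since $g_{J \cap J'} \geq \max(g_J, g_{J'})$, we can choose $J_1 \supseteq J_2 \supseteq \cdots$ in $\mathcal{U}$ with $Q g_{J_k} \uparrow \sup_{J \in \mathcal{U}} Q g_J$. Let $h \doteq \lim_k g_{J_k}$. It is finite everywhere, and $Qh \leq R_*(Q) < \infty$. For any $J \in \mathcal{U}$,
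$$
Q \max(g_J, h) \leq \lim_k Q g_{J \cap J_k} \leq Qh,
$$
so $g_J \leq h$ a.e.

Let $\Theta_i$ be the set of $\theta$ with $S_\theta \geq \tilde{h}$ a.e.\ on $B_i$. If $\Theta_i$ were in $\mathcal{U}$, countability would give $g_{\Theta_i} \geq \tilde{h} > h$ a.e.\ on $B_i$, a contradiction. An ultrafilter contains a member of every finite cover, so some $\theta$ lies outside $\Theta_1 \cup \cdots \cup \Theta_p$.
\end{proof}

From now on fix $\delta \doteq \eta / 3$ and $\tilde{h} \doteq \delta (\lfloor h / \delta \rfloor + 1)$, so that $h < \tilde{h} \leq h + \delta$. Put $D_\theta \doteq \{S_\theta < \tilde{h}\}$.

\begin{lemma}[Coupling]
\label{lem:coupling}
Let $\nu_1, \ldots, \nu_p \ll Q$ be probability measures. There are a probability vector $(\omega_\theta)_{\theta \in \Theta}$ and, whenever $\omega_\theta > 0$, probability measures $\nu_i^\theta$ such that $\nu_i^\theta(D_\theta) = 1$ and $\nu_i = \sum_\theta \omega_\theta \nu_i^\theta$ for every $i$.
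\end{lemma}
\begin{proof}
Start with residual measures $\mu_i = \nu_i$ and run through an enumeration of $\Theta$. At $\theta$, set $\omega_\theta \doteq \min_i \mu_i(D_\theta)$. If this is positive, set $\nu_i^\theta \doteq \mu_i(\cdot \cap D_\theta) / \mu_i(D_\theta)$ and subtract $\omega_\theta \nu_i^\theta$ from $\mu_i$, for every $i$. The residuals stay non-negative, and after this step at least one of them vanishes on $D_\theta$.

The limiting residuals $\mu_i^\infty$ all have mass $1 - \sum_\theta \omega_\theta$. If this mass were positive, \cref{lem:witness} with $B_i = \{d\mu_i^\infty / dQ > 0\}$ would give a $\theta$ with $\mu_i^\infty(D_\theta) > 0$ for all $i$. That is impossible, so the mass is zero.
\end{proof}

\begin{proof}[Proof of \cref{thm:hidden}]
Take the complete $k$-ary tree of depth $n$, with $k \geq 2$. By a node we mean a vertex other than the root. The \emph{comb} $\mathcal{C}(v)$ of a node $v$ consists of the siblings of $v$ and the siblings of its ancestors; it excludes $v$ and the ancestors themselves. No member of a comb is an ancestor of another. Hence \emph{a root-to-leaf branch meets a comb in at most one node}.

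\emph{Labelling the tree.} Partition $\mathcal{X}$ into countably many measurable cells, on each of which $\tilde{h}$ is constant and every $\phi \in \Phi$ varies by at most $\delta$. Independently for each node $u$, draw a cell $A_u$ with its $Q$-probability and set $\nu_u \doteq Q(\cdot \mid A_u)$. Then visit the nodes in a fixed order. At node $v$, apply \cref{lem:coupling} to the current measures $(\nu_u)_{u \in \mathcal{C}(v)}$, draw $\theta(v)$ from $\omega$, and replace $\nu_u$ by $\nu_u^{\theta(v)}$ for all $u \in \mathcal{C}(v)$. The state takes countably many values, so there are no measurability issues. After the last visit, draw labels $x_u \sim \nu_u$ conditionally independently.

The labels have two properties. First, each replacement is absolutely continuous with respect to the measure it replaces. So almost surely
\begin{equation}
\label{eqn:labels}
x_u \in A_u \ \text{ for all } u, \qquad S(\theta(v), x_u) < \tilde{h}(x_u) \ \text{ for all } v \text{ and all } u \in \mathcal{C}(v).
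\end{equation}
Second, fix a branch $u_1, \ldots, u_n$. Initially $\E[\nu_{u_1} \otimes \cdots \otimes \nu_{u_n}] = Q^n$. Each visit changes at most one factor of this product, and it preserves the conditional mean of that factor. The identity therefore persists, and $(x_{u_1}, \ldots, x_{u_n}) \sim Q^n$.

\emph{The process.} Choose a uniform branch $v_1, \ldots, v_n$ independently of the above, and put $X_s \doteq x_{v_s}$. Let $\F_s$ be generated by the whole labelling construction and by $v_1, \ldots, v_s$. After time $n$, continue with fresh draws from $Q$. The observations are i.i.d.\ from $Q$ by the second property. For $s \leq n$, $P_s$ is the empirical measure of the labels of the $k$ children of $v_{s-1}$, where $v_0$ is the root.

The cells of these $k$ children are i.i.d. By the weak law of large numbers, with probability tending to one as $k \to \infty$, for all $s \leq n$ and $\phi \in \Phi$,
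$$
P_s \tilde{h} \leq Q \tilde{h} + \delta \leq R_*(Q) + 2 \delta, \qquad |P_s \phi - Q \phi| \leq 2 \delta .
$$
For $s \leq t \leq n$, every child of $v_{s-1}$ except $v_s$ lies in $\mathcal{C}(v_t)$. Hence \cref{eqn:labels} gives
$$
R(\Pb_t) \leq \Pb_t S_{\theta(v_t)} \leq \Pb_t \tilde{h} + \frac{1}{k} \max_{s \leq n} \sup_\theta S(\theta, X_s).
$$
The maximum is finite and its law does not depend on $k$, so the last term tends to zero in probability. Taking $k$ large completes the proof.
\end{proof}

\subsection{Proof of \cref{thm:limit}}

\exactlimit*
\begin{proof}
(a) We may assume $R_*(Q) < \infty$. The law of a procedure's output depends only on the law of the observations. Validity for the process of \cref{thm:hidden} therefore gives
$$
\Pr\big(\exists t \leq n: L_t > R_*(Q) + \eta\big) \leq \alpha + \eta .
$$
For a certificate, choose a finite set $\Theta_0$ that contains $\hat\theta_1, \ldots, \hat\theta_n$ with $Q^n$-probability at least $1 - \eta$, and take $\Phi = \{S_\theta : \theta \in \Theta_0\}$. With probability at least $1 - 2\eta$, for all $t \leq n$ we have both $\Pb_t S_{\hat\theta_t} \geq R(Q) - \eta$ and $R(\Pb_t) \leq R_*(Q) + \eta$. Hence
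$$
\Pr\big(\exists t \leq n: \epsilon_t < R(Q) - R_*(Q) - 2\eta\big) \leq \alpha + 2\eta .
$$
In both displays let $\eta \downarrow 0$ and $n \uparrow \infty$.

(b) The map $Q \mapsto Q g_J$ is lower semicontinuous in total variation. For each rational $r$, the set $\{Q \in \mathcal{Q} : R_*(Q) > r\}$ is thus the union over covers $\mathcal{J}$ of the open sets $\{Q \in \mathcal{Q} : \min_{J \in \mathcal{J}} Q g_J > r\}$. By separability, countably many of them suffice. So there are covers $\mathcal{J}_1, \mathcal{J}_2, \ldots$ with $R_*(Q) = \sup_k \min_{J \in \mathcal{J}_k} Q g_J$ for all $Q \in \mathcal{Q}$.

Let $\mathcal{G}$ be the countable set of functions $g_J$ arising from these covers. If $S \leq 1$, add all the functions $1 - S_\theta$. Fix positive weights $\pi_{f,i}$ on $\mathcal{G} \times \{1, 2, \ldots\}$ with sum one, and define
$$
L_t(f) \doteq \sup_{i \geq 1} \frac{2^i}{t} \Big( \sum_{s \leq t} \log\big(1 + 2^{-i} f(X_s)\big) - \log\frac{1}{\alpha \pi_{f,i}} \Big), \qquad L_t \doteq \sup_k \min_{J \in \mathcal{J}_k} L_t(g_J).
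$$
By \cref{eqn:lower} and a union bound, with probability at least $1 - \alpha$ we have $L_t(f) \leq \Pb_t f$ for all $t$ and all $f \in \mathcal{G}$. On that event $L_t \leq R_*(\Pb_t) \leq R(\Pb_t)$. For stationary ergodic observations, the ergodic theorem and monotone convergence give
$$
\liminf_t L_t(f) \geq \sup_i 2^i Q \log(1 + 2^{-i} f) = Q f .
$$
Hence $\liminf_t L_t \geq R_*(Q)$.

If $S \leq 1$, put $U_t(\theta) \doteq 1 - L_t(1 - S_\theta)$, which bounds $\Pb_t S_\theta$ from above on the same event. Let $\hat\theta_t$ minimize $U_t$ over the first $t$ elements of $\Theta$, and put $\epsilon_t \doteq (U_t(\hat\theta_t) - L_t)_+$. This certificate is valid. Since $\limsup_t U_t(\theta) \leq Q S_\theta$ for each $\theta$, we get $\limsup_t U_t(\hat\theta_t) \leq R(Q)$, and the claim follows.
\end{proof}

\section{Convex Scores}
\label{app:convex}

We use three published results.
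\begin{itemize}
\item If $M_t$ is a Euclidean-space martingale with $M_0 = 0$ and increments of norm at most $a$, then $\Pr(\max_{t \leq T} \|M_t\| \geq y) \leq 2 \exp(-y^2 / (2 T a^2))$ \citep[Theorem 3.5]{pinelis1994}.
\item Projected online gradient descent, on a convex set of diameter at most $\Delta$ and with non-increasing steps $\gamma_s$, satisfies $\sum_{s \leq t} \ip{g_s}{\theta_s - \theta} \leq \Delta^2 / (2 \gamma_t) + \frac{1}{2} \sum_{s \leq t} \gamma_s \|g_s\|^2$ for all $\theta$ in the set \citep{zinkevich2003}.
\item For a $\kappa$-strongly convex $1$-Lipschitz score, the empirical minimizer of $m$ i.i.d.\ observations has expected excess score at most $4 / (\kappa m)$ \citep{shalev2009}.
\end{itemize}
Put $\beta_j \doteq \alpha / (3 (j+1)(j+2))$. Then $\sum_j \beta_j = \alpha / 3$, and in epoch $j$ we have $\ell_t = \log(2 / \beta_j)$ and $2^{j+1} \leq 2t$.

\subsection{Affine minorants and their residuals}

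\begin{lemma}[Minorants]
\label{lem:affine}
Let $K$ be a closed convex set contained in the ball of radius $r$ about $\theta_1 \in K$. Let $G(\cdot, x)$ be convex on $K$, with $G(\theta_1, x) = 0$ and measurable subgradients $g$ of norm at most $B$. Run projected gradient descent from $\theta_1$ with steps $(r/B) \sqrt{2/s}$, and put
$$
a_s(\theta, x) \doteq G(\theta_s, x) + \ip{g(\theta_s, x)}{\theta - \theta_s} \leq G(\theta, x).
$$
Then $\sum_{s \leq t} a_s(\theta, X_s) \geq \sum_{s \leq t} G(\theta_s, X_s) - 3 B r \sqrt{t}$ for all $t$ and $\theta \in K$. Moreover, for every process and every $T$, with probability at least $1 - \beta$, for all $t \leq T$ and $\theta \in K$,
$$
\Big| \sum_{s \leq t} \big( a_s(\theta, X_s) - P_s a_s(\theta, \cdot) \big) \Big| \leq 6 B r \sqrt{T \log(2 / \beta)} .
$$
\end{lemma}
\begin{proof}
Rescale so that $B = r = 1$ and $\theta_1 = 0$. The regret bound is at most $2\sqrt{2t} \leq 3 \sqrt{t}$, which gives the first claim. For the second, note that $a_s(0, x) \in [-2, 0]$. The vector $u_s(x) \doteq (a_s(0, x) + 1, \, g(\theta_s, x))$ thus has norm at most $\sqrt{2}$, and $a_s(\theta, x) = \ip{u_s(x)}{(1, \theta)} - 1$. Apply the inequality of Pinelis to $\sum_s (u_s(X_s) - P_s u_s)$ with $a = 2\sqrt{2}$, and use $\|(1, \theta)\| \leq \sqrt{2}$.
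\end{proof}

\begin{lemma}[Residuals]
\label{lem:residual}
Take $G = S$, $K = \Theta$ and $\theta_1 = 0$ in \cref{lem:affine}, and let $D_s \doteq S - a_s$. For every process, with probability at least $1 - \beta$, for all $t$ and $\theta$,
$$
\sum_{s \leq t} P_s D_s(\theta, \cdot) \leq 6 \sum_{s \leq t} D_s(\theta, X_s) + 39 d + 8 \log(1 / \beta).
$$
\end{lemma}
\begin{proof}
The function $D_s$ is predictable, takes values in $[0, 4]$, and is $2$-Lipschitz in $\theta$. For $k \geq 0$ let $\delta_k \doteq 2^{1-k}$, and let $N_k$ be a $(\delta_k / 8)$-net of $\Theta$ with at most $2^{(k+4)d}$ points. If $\theta' \in N_k$ is nearest to $\theta$, then
$$
\{D_s(\theta, \cdot) > \delta_k\} \subseteq \{D_s(\theta', \cdot) > 3\delta_k / 4\} \subseteq \{D_s(\theta, \cdot) > \delta_k / 2\}.
$$
Apply \cref{eqn:count} to the middle events, at level $\beta 2^{-k-1} / |N_k|$ for each $k$ and each $\theta' \in N_k$. With probability at least $1 - \beta$, for all $t$, $\theta$ and $k$,
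$$
\begin{aligned}
\sum_{s \leq t} P_s\{D_s(\theta, \cdot) > \delta_k\} \leq{}& (2 \log 2) \sum_{s \leq t} 1_{D_s(\theta, X_s) > \delta_k / 2} \\
&+ 2 \log(1/\beta) + 2 \big( k + 1 + (k + 4) d \big) \log 2 .
\end{aligned}
$$
Multiply by $\delta_k$ and sum over $k$. For $y \in [0, 4]$ we have $y \leq \sum_k \delta_k 1_{y > \delta_k}$ and $\sum_k \delta_k 1_{y > \delta_k / 2} \leq 4y$. Also $\sum_k \delta_k = \sum_k k \delta_k = 4$. The claim follows from $8 \log 2 \leq 6$ and $(16 + 40 d) \log 2 \leq 39 d$.
\end{proof}

\subsection{One stream with two filtrations}
\label{app:stream}

Fix integers $t$, $d$, $m$ and a number $\rho$ with
\begin{equation}
\label{eqn:regime}
16 m \leq d, \qquad \max(45, \sqrt{t}) \leq m \leq t^{2/3}, \qquad \rho \doteq \frac{m}{128 t}.
\end{equation}
Let $W \doteq \{\pm (16 m)^{-1/2}\}^{16 m}$, viewed as a set of unit vectors in $\mathbb{R}^d$. An observation is a pair $x = (z, V)$, where $z \in W$ and $V$ is a list of $2^m$ elements of $W$. For $w \in W$, define $Q_w$ as follows. Each coordinate of $z$ independently agrees with that of $w$ with probability $(1 + \rho)/2$, so that $Q_w[z] = \rho w$. The entries of $V$ are i.i.d.\ uniform and independent of $z$. By Hoeffding's inequality and $t \leq m^2$,
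\begin{equation}
\label{eqn:rare}
Q_w\Big\{ \max_{v \in V} \ip{v}{w} > \tfrac{1}{2} \Big\} \leq 2^m e^{-2m} \leq e^{-m} \leq \frac{1}{8192 m} \leq \frac{\rho}{64}.
\end{equation}

\begin{lemma}[Two filtrations]
\label{lem:two}
There is a probability space carrying a random $w \in W$, observations that are i.i.d.\ from $Q_w$ given $w$, and two filtrations with the following properties. Under the first, $\Pb_t = Q_w$. Under the second, with probability at least $3/4$,
\begin{equation}
\label{eqn:second}
\| \Pb_t[z] \| \leq \rho \qquad \text{and} \qquad \Pb_t\{ (z, V) : w \in V \} \geq 32 \rho .
\end{equation}
\end{lemma}
\begin{proof}
We use the halving strategy familiar from online learning. Draw i.i.d.\ uniform labels $w_y \in W$ for $y \in \{0, 1\}^m$. Draw an independent uniform string $\xi \in \{0, 1\}^m$, and put $w \doteq w_\xi$. For $s \leq m$, the list $V_s$ begins with the $2^{m-s}$ labels $w_y$ for which $y$ first differs from $\xi$ at position $s$, in lexicographic order of $y$. All remaining entries of all lists $V_s$, $s \geq 1$, are fresh uniform draws. Given all of these variables, draw the $z_s$ independently, biased toward $w$ as under $Q_w$.

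Given $\xi$, different lists use disjoint sets of indices $y$, and none uses $y = \xi$. So the $X_s = (z_s, V_s)$ are i.i.d.\ from $Q_w$ given $w$. The first filtration is $\sigma(w, X_1, \ldots, X_s)$. The second is
$$
\F_s \doteq \sigma\big( (w_y)_y, \; \xi_1, \ldots, \xi_{\min(s, m)}, \; X_1, \ldots, X_s \big).
$$
Under it $P_s[z] = \rho\, \E[w \mid \F_{s-1}]$, which proves the first inequality in \cref{eqn:second}.

For $s \leq m$ let $\pi_s(i) \doteq \Pr(\xi_s = i \mid \F_{s-1})$, and let $p_s \doteq \pi_s(1 - \xi_s)$ be the conditional probability of the bit that did not occur. Had that bit occurred, the list would have contained every label $w_y$ with $y_1 \cdots y_s = \xi_1 \cdots \xi_s$, and $w$ is one of these. Hence $P_s\{(z, V) : w \in V\} \geq p_s$. As $m / (4t) = 32 \rho$, it remains to bound the probability of $A \doteq \{\sum_{s \leq m} p_s \leq m / 4\}$.

Let $\Pr_0$ be the law on $\F_m$ obtained by making $z_1, \ldots, z_m$ uniform and independent of everything else, with the functions $\pi_s$ left unchanged. Under $\Pr_0$ the bit $\xi_s$ is uniform given $\F_{s-1}$. Thus $p_s \in [0, 1]$ has conditional mean $(\pi_s(0) + \pi_s(1))/2 = 1/2$, and the Azuma--Hoeffding inequality gives $\Pr_0(A) \leq e^{-m/8}$. Under $\Pr_0$, the density of $\Pr$ is a product of $16 m^2$ independent factors, each uniform on $\{1 - \rho, 1 + \rho\}$. Since $16 m \rho^2 = m^3 / (1024 t^2) \leq 1/1024$, the Cauchy--Schwarz inequality gives
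$$
\Pr(A) \leq \Big( e^{-m/8} (1 + \rho^2)^{16 m^2} \Big)^{1/2} \leq e^{-m/32} \leq \tfrac{1}{4}.
$$
\end{proof}

Call an outcome \emph{good} for a procedure if \cref{eqn:second} holds and the procedure's guarantee at time $t$ holds under both filtrations. For a valid procedure with $\alpha \leq 1/8$, good outcomes have probability at least $1/2$. By averaging, there is a value of $w$ given which they have probability at least $1/2$. A lower bound that holds on every good outcome therefore holds with probability at least $1/2$ under some i.i.d.\ law $Q_w$.

\subsection{Proof of \cref{thm:convex}}

\convexrate*
\begin{proof}
(a) \emph{Validity.} Write $A_t(\theta) \doteq \sum_{s \leq t} a_s(\theta, X_s)$ and $\hat{S}_t(\theta) \doteq \sum_{s \leq t} S(\theta, X_s)$. By \cref{lem:affine}, $\hat{S}_t \geq A_t \geq \Lambda_t$. We exclude three events, each of probability at most $\alpha / 3$.

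First, apply \cref{lem:affine} with $T = 2^{j+1}$ and level $\beta_j$ in each epoch. This gives $|\sum_{s \leq t} P_s a_s(\theta, \cdot) - A_t(\theta)| \leq b_t$ for all $t$ and $\theta$. Since $S \geq a_s$,
\begin{equation}
\label{eqn:value}
t R(\Pb_t) \geq \Lambda_t - b_t .
\end{equation}

Second, $m = m_t$ is constant on each epoch, and $\bar\theta_m$ is $\F_m$-measurable. Bound the first $m$ terms of $t \Pb_t S_{\bar\theta_m}$ by $1$ each. Apply the maximal Azuma--Hoeffding inequality at level $\beta_j$ to the remaining terms. Then for all $t$,
$$
t \Pb_t S_{\bar\theta_m} \leq m + \sum_{m < s \leq t} S(\bar\theta_m, X_s) + b_t .
$$

Third, apply \cref{lem:residual} at level $\alpha / 3$, noting that $\log(3 / \alpha) \leq \ell_t$. For all $t$ and $\theta$,
$$
\begin{aligned}
t \Pb_t S_\theta &\leq A_t(\theta) + b_t + 6 \big( \hat{S}_t(\theta) - A_t(\theta) \big) + 39 d + 8 \ell_t \\
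&\leq 6 \hat{S}_t(\theta) - 5 \Lambda_t + b_t + 39 d + 8 \ell_t .
\end{aligned}
$$
Subtracting \cref{eqn:value} from the last two displays gives the bounds $\epsilon_t^{(1)}$ and $\epsilon_t^{(2)}$. No excess score exceeds $2$, so the certificate is valid.

\emph{Width.} Let the observations be i.i.d.\ from $Q$, and use their natural filtration. The regret bound and Jensen's inequality give $\E[Q S_{\bar\theta_m}] - R(Q) \leq 3 / \sqrt{m}$. The expression inside the positive part in $t \epsilon_t^{(1)}$ is at most
$$
2m + 3 \sqrt{t} + \sum_{m < s \leq t} \big( S(\bar\theta_m, X_s) - S(\theta_s, X_s) \big).
$$
Each summand lies in $[-2, 2]$ and has conditional mean at most $Q S_{\bar\theta_m} - R(Q)$. The martingale part of the sum has $L_2$ norm at most $2 \sqrt{t}$. For the other candidate, $\E \hat{S}_t(\check\theta_t) \leq t R(Q) \leq \E \sum_{s \leq t} S(\theta_s, X_s)$. Therefore
$$
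t \E \epsilon_t^{(1)} \leq 2m + \frac{3t}{\sqrt{m}} + 5 \sqrt{t} + 2 b_t, \qquad t \E \epsilon_t^{(2)} \leq 18 \sqrt{t} + 39 d + 8 \ell_t + 2 b_t .
$$
If $\ell_t \leq t$, the claim follows from $t^{2/3}/4 \leq m \leq t^{2/3}$ and $\ell_t \leq \sqrt{t \ell_t}$. Otherwise it follows from $\epsilon_t \leq 2$.

(b) Now let $m \doteq \lfloor \min(d / 16, t^{2/3}) \rfloor$, and suppose first that $m \geq \max(45, \sqrt{t})$. Use the construction of \cref{app:stream} with the score
$$
S(\theta, (z, V)) \doteq \tfrac{1}{2} \big( \mathrm{dist}(\theta, K_V)^2 - \ip{z}{\theta} \big), \qquad K_V \doteq \big\{ u \in \mathbb{R}^d : \ip{v}{u} \leq \tfrac{1}{2} \text{ for all } v \in V \big\}.
$$
The convex set $K_V$ contains the ball of radius $1/2$, so the distance is at most $1/2$ on $\Theta$. Hence $S$ is convex and vanishes at $0$, and its gradient is $1$-Lipschitz with norm at most $1$. Consider a good outcome.
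\begin{itemize}
\item Suppose $\ip{w}{\hat\theta_t} \leq 3/4$. Then $Q_w S_{\hat\theta_t} \geq -3\rho/8$, whereas \cref{eqn:rare} gives $Q_w S_w \leq \rho/512 - \rho/2$. The guarantee under the first filtration forces $\epsilon_t \geq \rho / 16$.
\item Suppose $\ip{w}{\hat\theta_t} > 3/4$. Then $\mathrm{dist}(\hat\theta_t, K_V) > 1/4$ whenever $w \in V$. Under the second filtration, \cref{eqn:second} gives $\Pb_t S_{\hat\theta_t} \geq \frac{1}{2} (32 \rho / 16 - \rho) = \rho / 2$, whereas $\Pb_t S_0 = 0$. This forces $\epsilon_t \geq \rho / 2$.
\end{itemize}
In both cases $\epsilon_t \geq m / (2048 t)$. This has the required order because $m \geq \sqrt{t}$.

If instead $m < \max(45, \sqrt{t})$, then $\min(d/t, t^{-1/3}) \leq C / \sqrt{t}$, and a two-point argument suffices. Let $\mathcal{X} = \{\pm 1\}$ and $S(\theta, x) = -x \ip{e}{\theta}$ for a unit vector $e$. Let $Q_\pm$ have mean $\pm \rho'$, where $\rho' \doteq 1 / (8 \sqrt{t})$. By Pinsker's inequality, $Q_+^t$ and $Q_-^t$ are within $1/4$ in total variation. A correct certificate with $\epsilon_t < \rho'$ has $\ip{e}{\hat\theta_t} > 0$ under $Q_+$ and $\ip{e}{\hat\theta_t} < 0$ under $Q_-$. Hence $Q_+^t(\epsilon_t < \rho') \leq 2 \alpha + 1/4 \leq 1/2$.
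\end{proof}

\subsection{Proof of \cref{thm:radius}}

\radius*
\begin{proof}
Write $\theta_t^\circ$ for the minimizer of $\Pb_t S_\theta$. For i.i.d.\ observations from $Q$, write $\theta^*$ for the minimizer of $Q S_\theta$.

(a) In epoch $j$ put $m \doteq m_t$, $\tilde\theta \doteq \check\theta_m$ and $r \doteq A \kappa^{-1} \big( 2^{-j/3} + \sqrt{\ell_t 2^{-j}} \big)$, where $A \doteq 2400$. Let $K$ be the set of points of $\Theta$ within distance $r$ of $\tilde\theta$, and define
$$
G(\theta, x) \doteq S(\theta, x) - S(\tilde\theta, x) - \tfrac{\kappa}{4} \|\theta - \tilde\theta\|^2 .
$$
This function is convex, has subgradients of norm at most $2$, and satisfies $|G| \leq 2r$ on $K$. Both $K$ and $G$ are determined at time $m$. Apply \cref{lem:affine} to the later observations, starting from $\tilde\theta$, and call the iterates $\theta_s'$. With probability at least $1 - \beta_j$, throughout the epoch,
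$$
\inf_{\theta \in K} \sum_{m < s \leq t} P_s G_\theta \geq \Gamma_t \doteq \sum_{m < s \leq t} G(\theta_s', X_s) - 2r \big( 3 \sqrt{t} + b_t \big).
$$
On this event, every $\theta \in K$ with $\|\theta - \tilde\theta\| = r$ satisfies
$$
t \Pb_t (S_\theta - S_{\tilde\theta}) \geq \Gamma_t - 2 r m + t \kappa r^2 / 4 .
$$
If the right side is positive, convexity forces $\theta_t^\circ \in K$, and we report the ball of radius $r$ about $\tilde\theta$. Otherwise we report $\Theta$. This CS is valid.

Now let the observations be i.i.d. Strong convexity gives $Q S_\theta - R(Q) \geq \frac{\kappa}{2} \|\theta - \theta^*\|^2$. Together with $\|\theta - \tilde\theta\|^2 \leq 2 \|\theta - \theta^*\|^2 + 2 \|\tilde\theta - \theta^*\|^2$, this yields $Q G_\theta \geq -2 (Q S_{\tilde\theta} - R(Q))$ for all $\theta$. The martingale part of $\Gamma_t$ has $L_2$ norm at most $2 r \sqrt{t}$, so
$$
\E (-\Gamma_t)_+ \leq \frac{8t}{\kappa m} + 8 r \sqrt{t} + 2 r b_t .
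$$
We have $\kappa r \geq A \big( t^{-1/3} + \sqrt{\ell_t / t} \big)$ and $\ell_t \geq 1$. By Markov's inequality, the probability that the test fails is at most
$$
\frac{2 r m + \E (-\Gamma_t)_+}{t \kappa r^2 / 4} \leq \frac{8}{A} + \frac{128}{A^2} + \frac{104}{A} \leq 0.1 .
$$

(b) Take $m \doteq \lfloor t^{2/3} \rfloor$, which satisfies \cref{eqn:regime}. Use the construction of \cref{app:stream} with
$$
S(\theta, (z, V)) \doteq \tfrac{1}{3} \Big( \tfrac{1}{2} \|\theta\|^2 - \ip{z}{\theta} + \max_{v \in V} \big( \ip{v}{\theta} - \tfrac{\rho}{2} \big)_+ \Big).
$$
Up to an additive constant, $3 Q_w S_\theta$ equals $\frac{1}{2} \|\theta - \rho w\|^2$ plus a non-negative penalty. By \cref{eqn:rare}, the penalty at $\rho w$ is at most $\rho^2 / 128$. So the minimizer under the first filtration satisfies $\|\theta^* - \rho w\| \leq \rho / 8$, and hence $\ip{w}{\theta^*} \geq 7\rho/8$.

Under the second filtration, \cref{eqn:second} shows that every $\theta$ with $\ip{w}{\theta} > 3\rho/4$ has
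$$
3 \Pb_t S_\theta \geq -\frac{\rho^2}{2} + 32 \rho \cdot \frac{\rho}{4} > 0 = 3 \Pb_t S_0 .
$$
Hence $\ip{w}{\theta_t^\circ} \leq 3\rho/4$. On a good outcome $C_t$ contains both minimizers, so its radius is at least $\rho / 16 \geq c\, t^{-1/3}$.

(c) Let $F_1$ and $F_2$ be differentiable convex functions with minimizers $u_1$ and $u_2$ over $\Theta$, and let $F_1$ be $\kappa$-strongly convex. The two optimality conditions give
$$
\kappa \|u_2 - u_1\|^2 \leq \ip{\nabla F_1(u_2) - \nabla F_1(u_1)}{u_2 - u_1} \leq \ip{\nabla F_1(u_2) - \nabla F_2(u_2)}{u_2 - u_1},
$$
and therefore
\begin{equation}
\label{eqn:perturb}
\kappa \|u_2 - u_1\| \leq \|\nabla F_1(u_2) - \nabla F_2(u_2)\| .
\end{equation}
Put $\check\theta_0 \doteq 0$. Apply the inequality of Pinelis in each epoch to the martingale with increments $g(\check\theta_{s-1}, X_s) - P_s g(\check\theta_{s-1}, \cdot)$. With probability at least $1 - \alpha$, its norm is at most $b_t$ for all $t$. Replacing $\check\theta_{s-1}$ by $\check\theta_t$ changes the $s$-th increment by at most $2H \|\check\theta_t - \check\theta_{s-1}\|$. Taking $F_1 = \Pb_t S_\theta$ and $F_2 = \hat{S}_t / t$ in \cref{eqn:perturb} gives the valid CS
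$$
\|\theta_t^\circ - \check\theta_t\| \leq \frac{1}{\kappa t} \Big( b_t + 2H \sum_{s \leq t} \|\check\theta_t - \check\theta_{s-1}\| \Big).
$$
For i.i.d.\ observations, \cref{eqn:perturb} with $F_1 = \hat{S}_s / s$ and $F_2 = Q S_\theta$ gives $\E \|\check\theta_s - \theta^*\| \leq 1 / (\kappa \sqrt{s})$ for $s \geq 1$. The sum above thus has expectation at most $4 \sqrt{t} / \kappa$, which proves the claim.
\end{proof}

\end{document}
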